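# Moment-Matched Posterior Sampling Is Exponentially Slow under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner searching for the maximizer of a noisy function can summarize its belief about the maximizer by a diagonal Gaussian, query by sampling from that Gaussian, and recommend its mean. The Thompson and top-two variants of C-ICPE (Russo et al., 2026) follow this design. We determine its sample complexity when the Gaussian has exactly the posterior mean and variances. Fix any Matérn prior on $[0,1]^d$, Gaussian observation noise, and $\delta\in(0,1)$. As $\epsilon\to0$, locating the maximizer within $\epsilon$ with probability $1-\delta$ takes $\exp((c+o(1))/\epsilon)$ expected queries under the best stopping rule. The constant $c$ is $d/2$ times the $(1-\delta)$-quantile of the distance from the maximizer to the farthest corner of the cube. Polynomially many queries in $1/\epsilon$ suffice after any one of three changes: using the Bayes recommendation, sampling the exact posterior, or sampling a Student law with the same two moments.

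## 1 Introduction

In pure exploration, a learner chooses queries one at a time and stops when it can name a good answer with the required confidence (Chernoff, 1959). When the answer is the maximizer $X^\star$ of an unknown function, a natural Bayesian strategy is to query a draw from the posterior of $X^\star$. Under Gaussian process priors, this strategy has polynomial guarantees (Russo and Van Roy, 2014; Takeno and Iwazaki, 2026).

The posterior of $X^\star$ is rarely tractable. C-ICPE (Russo et al., 2026) replaces it by a diagonal Gaussian trained by maximum likelihood. Its Thompson and top-two actors draw queries from this Gaussian, and it recommends the mean. Its authors prove that the optimal Gaussian matches the posterior moments. They also prove that its mean is a nearly optimal recommendation once the posterior variance is small relative to $\epsilon^2$. They do not bound the number of queries needed to get there.

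We show that these results cannot be extended to a polynomial bound for these actors, even with a correct prior, a distance loss and a perfectly trained network. Suppose the posterior has located $X^\star$ except for a mass $\pi$ at a distant point. The error of the mean and the variance are then both of order $\pi$. An exact posterior draw visits the distant point once in $1/\pi$ rounds, but the Gaussian visits it once in $e^{\Theta(1/\pi)}$ rounds. The difficulty is to prove that the learner always enters this state and cannot leave it early, although its other queries carry information about the distant point.

**Contributions.** All results assume a Matérn prior on the cube, Gaussian noise and exact posterior moments. First, we show that almost surely the leading error comes from posterior mass at the farthest corner, and we find the exact rate at which the mean becomes accurate. Second, we obtain the exact exponential growth rate of the fixed-confidence sample complexity, optimized over all stopping rules. Third, we show that Gaussian queries and the mean recommendation each allow polynomial complexity when used without the other.

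## 2 Problem Setting

Let $D=[0,1]^d$. Let $F$ be a centered stationary Gaussian field on $\mathbb R^d$ with unit variance and spectral density proportional to
$$(1+\|L\xi\|^2)^{-\beta},\qquad \beta=\nu+d/2,$$
where $\nu>0$ and $L$ is an invertible matrix. These are the Matérn priors, with arbitrary smoothness and lengthscales.

In round $t=0,1,\dots$, the learner chooses $A_t\in D$ and observes $Y_{t+1}=F(A_t)+\xi_t$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Let $\mathcal F_t$ be generated by the first $t$ rounds, including the learner's randomization, and write $\mathbb E_t,\mathbb P_t$ for conditioning on it.

**Risk function.** The maximizer $X^\star$ of $F$ on $D$ is almost surely unique, and so is the corner $z^\star$ of $D$ farthest from it (Lemma 1). The loss of a recommendation $x$ is $\|x-X^\star\|$. Put
$$\Delta=\|z^\star-X^\star\|\in[\sqrt d/2,\sqrt d].$$

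**Inference model and actors.** Let $\Pi_t$ be the posterior law of $X^\star$, with mean $\mu_t$ and coordinate variances $v_{t,i}$. Put $V_t=\sum_iv_{t,i}$. The queries are
$$A_t=\operatorname{clip}_D\big(\mu_t+\sqrt{v_t}\odot Z_t\big).\tag{1}$$
Given $\mathcal F_t$, the vector $Z_t$ is independent of $F$ and has density $f_t$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Assumption 1 (Gaussian actor).** For some constant $J$, and all $t$ and $z$,
$$J^{-1}\varphi(z)\le f_t(z)\le J(1+\|z\|)^J\varphi(z).$$

The Thompson actor has $f_t=\varphi$. The top-two actor keeps its first draw with probability $1/2$, and Russo et al. (2026) describe two versions of the other branch. Both satisfy the assumption.

- Choosing between two draws gives $\varphi/2\le f_t\le3\varphi/2$.
- Redrawing until the proposal is farther from the mean gives $f_t/\varphi=\frac12+\frac12\log(1/u)$. Here $u$ is the probability that a fresh proposal is farther out than $z$, so $u\ge\mathbb P(|\mathcal N(0,1)|>\|z\|)$.

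**Optimization objective.** For a given actor, define
$$N(\epsilon,\delta)=\inf\big\{\mathbb E\tau:\ \mathbb P(\|\mu_\tau-X^\star\|\le\epsilon)\ge1-\delta\big\},$$
where $\tau$ ranges over possibly randomized stopping times. A lower bound on $N$ therefore holds for every stopping critic. Also define $T_\epsilon=\inf\{t:\|\mu_t-X^\star\|\le\epsilon\}$, the time at which an oracle knowing $X^\star$ would stop.

## 3 Theoretical Results

**Posterior dynamics.** Let $\pi_t=\Pi_t\{x:\|x-z^\star\|_\infty<1/4\}$ be the posterior mass near the farthest corner.

**Theorem 1 (Almost sure rate).** *In the setting of Section 2, under Assumption 1, the following hold almost surely.*

*(a) $\pi_t\to0$, and*
$$\mu_t-X^\star=\pi_t\big(z^\star-X^\star+o(1)\big),\qquad v_{t,i}=\pi_t\big((z_i^\star-X_i^\star)^2+o(1)\big).$$

*(b) $\liminf_{t\to\infty}\pi_t\log t=d/2$.*

*(c) $\lim_{\epsilon\to0}\epsilon\log T_\epsilon=d\Delta/2$.*

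By (a), the corner lies $\sqrt{d/\pi_t}$ standard deviations from the mean, which explains the constant in (b). Russo et al. (2026) bound the loss in posterior success probability from recommending $\mu_t$ by $V_t/\epsilon^2$. By (a) and (b), that bound exceeds one for the first $\exp((d\Delta^2/2-o(1))/\epsilon^2)$ rounds.

**Fixed-confidence complexity.** Let $Q_\delta=\inf\{q:\mathbb P(\Delta\le q)\ge1-\delta\}$.

**Theorem 2 (Exact exponent).** *In the setting of Section 2, under Assumption 1, every $\delta\in(0,1)$ satisfies*
$$\lim_{\epsilon\to0}\ \epsilon\log N(\epsilon,\delta)=\frac d2\,Q_\delta\in\Big[\frac{d^{3/2}}4,\frac{d^{3/2}}2\Big].$$

The limit does not depend on the noise level. Smoothness and lengthscales affect it only through the law of $X^\star$, and hence by at most a factor of two.

## 4 Restoring Polynomial Sample Complexity

**Theorem 3 (Three repairs).** *Take the prior and observations of Section 2, and fix $\delta\in(0,1)$. In each case below there are $C,b<\infty$ such that, for every $\epsilon\in(0,1)$, some stopping rule with $\mathbb E\tau\le C\epsilon^{-b}$ gives an $\epsilon$-accurate recommendation with probability at least $1-\delta$.*

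*(i) The queries satisfy Assumption 1, and the recommendation maximizes $x\mapsto\Pi_\tau\{y:\|y-x\|\le\epsilon\}$.*

*(ii) The queries are drawn from $\Pi_t$, and the recommendation is $\mu_\tau$.*

*(iii) The queries have the form (1) with $f_t(z)\ge c(1+\|z\|)^{-k}$ for some $c,k>0$, and the recommendation is $\mu_\tau$.*

Case (ii) is a standard consequence of posterior sampling, included for comparison. Case (iii) covers a multivariate Student law scaled to identity covariance. It uses the same network outputs as the Gaussian actor, and its proposals have the same mean and covariance. Two posterior moments are therefore enough to guide the queries, provided the sampling law has polynomial tails.

## 5 Discussion, Related Work and Conclusions

The closest negative results concern Thompson sampling with approximate inference. Phan et al. (2019) construct, for finitely many arms, approximations with small $\alpha$-divergence error and linear regret. Huang et al. (2023, 2024) give related examples. Those approximations are chosen adversarially within an error budget, whereas ours exactly minimizes the training objective. The failure is also of a different kind. For the forward Kullback–Leibler divergence, the construction of Phan et al. explores too much, while the Gaussian projection studied here explores too little.

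For exact Gaussian process Thompson sampling, Takeno and Iwazaki (2026) prove that high-probability regret depends polynomially on $1/\delta$. Wang et al. (2026) prove a $\sqrt{\log n}$ loss in a noiseless frequentist setting. In Bayesian fixed-confidence identification with finitely many arms, Jang et al. (2024) show that frequentist algorithms can be arbitrarily suboptimal. We know of no earlier exponential lower bound, or exact exponent, for sampling from a moment-matched posterior of the maximizer.

**Conclusions.** Under Matérn priors, exact moment matching is consistent, but Gaussian queries combined with the mean recommendation need $e^{\Theta(1/\epsilon)}$ samples. Changing either component removes the exponential dependence on $1/\epsilon$.

## A Limitations

*Idealized inference.* We analyze the optimum of the Gaussian likelihood objective. The implementation of C-ICPE also robustifies that loss, clamps the variances and caps the horizon. Our theorems do not cover these modifications, greedy evaluation, or the TD3 actor. They are asymptotic in $\epsilon$ and do not contradict the reported experiments.

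*Prior.* The lower bound uses compactly supported functions in the reproducing kernel Hilbert space. It does not cover the squared exponential kernel.

## B Appendix: Theoretical Results

**Roadmap and novelty guide.**

- **B.1** collects estimates valid for every query rule. These adapt known ideas. Lemma 1 is a quantitative form of argmax uniqueness (cf. Kim and Pollard, 1990), with a stationarity argument as in Samorodnitsky and Shen (2013). Lemma 4 quantifies the no-empty-ball property of Vazquez and Bect (2010). Lemma 5 is a version of the potential bound of Srinivas et al. (2010).
- **B.2** proves the upper bounds.
- **B.3** shows that the remaining uncertainty collects at the farthest corner. This is the main new step.
- **B.4** shows that queries elsewhere cannot remove it. We prove a form of the screening effect (Stein, 2011) that is uniform over designs, borrowing the quadratic partition of unity from IMS localization (Cycon et al., 1987).
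- **B.5** proves Theorems 1 and 2.

Constants $C,c>0$ may change from line to line and never depend on $t$.

### B.1 Posterior estimates

Let $m_t$ and $s_t$ be the posterior mean and standard deviation of $F$, and let $F^\star=F(X^\star)$. Put $\alpha=\min(\nu,1)/2$ and $\ell=\lceil\beta\rceil$. We use three standard facts (see Bogachev, 1998, for the Gaussian theory).

**(F1)** We have $\mathbb E(F(x)-F(y))^2\le C\|x-y\|^{2\alpha}$, so the $C^{\alpha/2}(D)$ norm of $F$ has all moments. By Dudley's bound, a centered Gaussian field on $D$ with such increments and variance at most $u^2$ has expected supremum norm at most $Cu\sqrt{\log(2+1/u)}$.

**(F2)** The reproducing kernel Hilbert space $\mathcal H$ has norm $\|\Lambda u\|_{L^2}$, where $\Lambda$ is the Fourier multiplier $\lambda(\xi)=c(1+\|L\xi\|^2)^{\beta/2}$. Given $\mathcal F_t$, the field is Gaussian with Cameron–Martin norm
$$\|u\|_t^2=\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_{j<t}u(A_j)^2 .$$
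Thus $s_t(x)=\max\{u(x):\|u\|_t\le1\}\in(0,1]$. This is nonincreasing in $t$ and satisfies $|s_t(x)-s_t(y)|\le C\|x-y\|^\alpha$. Conditioning also on $F|_K$ restricts the maximum to functions vanishing on $K$.

**(F3)** For integrable $G\ge0$, put $\overline G=\max\{G,\sup_t\mathbb E_tG\}$. Doob's inequalities give $\mathbb P(\overline G>u)\le2\mathbb EG/u$. Moreover, $\overline G$ has all moments if $G$ does.

**Lemma 1 (Near-maximizers).** *Let $\omega(h)=\operatorname{diam}\{x\in D:F(x)\ge F^\star-h\}$. Then $\mathbb E\omega(h)\le C\sqrt h$. In particular, $X^\star$ is unique almost surely. Also $\mathbb P(X_i^\star=y)=0$ for every $y\in(0,1)$.*

*Proof.* Choose a unit vector $g\in\mathcal H$ with $g(x)=cx_i$ on $D$. Write $F=F_0+Gg$, with $G\sim\mathcal N(0,1)$ independent of $F_0$. The function $\phi(u)=\max_D(F_0+ug)$ is convex, with slopes in $[0,c]$.

If $F(x)\ge F^\star-h$, then $\phi(G\pm r)\ge\phi(G)-h\pm rcx_i$ for $r>0$. So the set of such $x$ has width in coordinate $i$ at most
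$$\frac{\phi(G+r)+\phi(G-r)-2\phi(G)+2h}{cr}.$$
The second difference of $\phi$ has Lebesgue integral at most $cr^2$, and $G$ has density at most one. The expected width is therefore at most $r+2h/(cr)$. Take $r=\sqrt h$ and sum over $i$.

For the last claim, let $E_u$ be the event that the maximizer over $D+ue_i$ has $i$th coordinate $y+u$. These events have equal probability, by stationarity. If $0<|u-u'|<\min(y,1-y)$, then on $E_u\cap E_{u'}$ the two maximizers are distinct and both lie in both cubes. This has probability zero by uniqueness. Infinitely many almost disjoint events of equal probability are all null. ∎

**Lemma 2 (Confidence band).** *There is a random variable $\Xi$ with all moments such that, almost surely, $|F(x)-m_t(x)|\le\Xi\sqrt{s_t(x)}$ for all $t$ and $x\in D$.*

*Proof.* Let $G$ be the $C^{\alpha/2}$ norm of $F$. Then every $m_t$ has $C^{\alpha/2}$ norm at most $\overline G$.

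For $\eta=2^{-j}$, $j\ge0$, take a net of mesh $c\eta^{2/\alpha}$ with at most $C\eta^{-2d/\alpha}$ points. For a net point $y$, let $S$ be the first time that $s_t(y)\le2\eta$. Put $G_{j,y}=\sup_{t\ge S}|F(y)-m_t(y)|$, with value zero if $S=\infty$.

Given $\mathcal F_S$, the variable $F(y)-m_S(y)$ is centered Gaussian with standard deviation at most $2\eta$. Doob's inequality gives $\mathbb EG_{j,y}^q\le C_q\eta^q$ for $q>1$. Summing over $j$ and $y$ with $q>4d/\alpha$ shows that $\Xi_0=\sup_{j,y}2^{j/2}G_{j,y}$ has all moments.

If $\eta/2<s_t(x)\le\eta$, the nearest net point $y$ has $s_t(y)\le2\eta$. Hence $|F(x)-m_t(x)|\le\Xi_0\sqrt\eta+2\overline G\eta$. ∎

Let $\hat x_t(\eta)$ be the lexicographically first maximizer of $m_t$ on $\{x\in D:s_t(x)\le\eta\}$. It is arbitrary if this set is empty.

**Lemma 3 (Localization).** *There is an integrable $\Theta$ such that, almost surely, for all $t$ and $\eta>0$,*
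$$\|X^\star-\hat x_t(\eta)\|\le\Theta\eta^{1/16}\quad\text{whenever }s_t(X^\star)\le\eta.\tag{2}$$
*Moreover, for every Borel set $W$ with $X^\star\notin W$ and $s_t\le\eta$ on $D\setminus W$,*
$$\int_{D\setminus W}\|x-X^\star\|\,\Pi_t(dx)\le2\overline\Theta\eta^{1/16}.\tag{3}$$

*Proof.* By Lemma 1 and summation over dyadic $h$, the variable $\Omega=\sup_{h>0}h^{-1/4}\omega(h)$ is integrable. If $s_t(X^\star)\le\eta$, Lemma 2 gives $F(\hat x_t(\eta))\ge F^\star-2\Xi\sqrt\eta$. The distance in (2) is then at most both $\sqrt d$ and $\Omega(2\Xi)^{1/4}\eta^{1/8}$. Their geometric mean gives (2), with the integrable variable $\Theta=d^{1/4}\Omega^{1/2}(2\Xi)^{1/8}$.

Statement (2) also holds under a regular conditional law given $\mathcal F_t$. Hence
$$\int_{\{s_t\le\eta\}}\|x-\hat x_t(\eta)\|\,\Pi_t(dx)\le\eta^{1/16}\mathbb E_t\Theta .$$
The triangle inequality gives (3). ∎

**Lemma 4 (Empty cubes).** *Almost surely there is a finite random $C$ with the following property. For every $t$ and every open cube $O\subset D$ of side $\kappa$ containing none of $A_0,\dots,A_{t-1}$,*
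$$\Pi_t(O)\ge\tfrac14\exp(-C\kappa^{-2\ell}).$$

*Proof.* Write $\|\cdot\|_\infty$ for the supremum norm on $D$, and let $H=2\sup_t\mathbb E_t\|F\|_\infty$. Markov's inequality shows that each posterior gives the ball $\{\|f\|_\infty\le H\}$ probability at least $1/2$.

Take a smooth bump $h$ of height $2H+1$ supported in $O$. It vanishes at all queries, so $\|h\|_t=\|h\|_{\mathcal H}\le C\kappa^{-\ell}$. By the Cameron–Martin formula and Cauchy–Schwarz, the ball $\{\|f-h\|_\infty\le H\}$ has posterior probability at least $\frac14e^{-\|h\|_t^2}$. Every function in that ball is maximized in $O$. ∎

Taking $t=0$ shows that $X^\star$ has full support in $D$. Every posterior is equivalent to the prior, so $\mu_t\in(0,1)^d$, $v_{t,i}>0$ and $\pi_t>0$. By Lemma 1, also $\mu_t\ne X^\star$ almost surely for every $t$.

**Lemma 5 (Potential).** *With $p=3+d/\alpha$, every query sequence satisfies $\sum_ts_t(A_t)^p\le C$.*

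*Proof.* If a cell of diameter $r$ contains $n$ earlier queries, (F2) gives $s_t\le Cr^\alpha+\sigma/\sqrt n$ on that cell. Taking $r=c\eta^{1/\alpha}$ shows that at most $C\eta^{-2-d/\alpha}$ rounds have $s_t(A_t)>\eta$. Sum over dyadic $\eta$. ∎

### B.2 Upper bounds

In this subsection the queries have the form (1), with $f_t(z)\ge g(\|z\|)$ for a positive nonincreasing function $g$. Under Assumption 1 we take $g(u)=ce^{-u^2/2}$. Define
$$M_t(x)^2=\sum_i\frac{(x_i-\mu_{t,i})^2}{v_{t,i}},\qquad B=p+\frac d\alpha,\qquad \Psi_t=\max_{x\in D}s_t(x)^B\,g\big(M_t(x)\vee1\big).$$

**Lemma 6 (Exploration budget).** *We have $\mathbb E\sum_t\Psi_t\le C$.*

*Proof.* Fix $x\in D$. Put $z_x=(x-\mu_t)/\sqrt{v_t}$, coordinatewise, and $r=cs_t(x)^{1/\alpha}\le1$.

If $\|Z_t-z_x\|\le r$, then $\|A_t-x\|\le r$, because $v_{t,i}\le1$ and clipping is a contraction. For small $c$, this implies $s_t(A_t)\ge s_t(x)/2$. The set
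$$\{z:\|z-z_x\|\le r,\ \|z\|\le M_t(x)\vee1\}$$
contains a ball of radius $r/2$. Hence $\mathbb E_ts_t(A_t)^p\ge c\Psi_t$, and Lemma 5 applies. ∎

**Proposition 1 (A stopping rule).** *For $w,\eta\in(0,1)$, let $\tau=\inf\{t:\Pi_t\{s_t>\eta\}\le w\}$. Then*
$$\mathbb E\tau\le C\eta^{-B}/g(\sqrt{d/w}).$$
*Outside an event of probability at most $w+C\eta^{1/32}$,*
$$\|\hat x_\tau(\eta)-X^\star\|\le\eta^{1/32}\quad\text{and}\quad\|\mu_\tau-X^\star\|\le w\Delta+2\eta^{1/32}.$$

*Proof.* Since $\int M_t^2\,d\Pi_t=d$, Markov's inequality gives $\Pi_t\{M_t^2>d/w\}\le w$. So for $t<\tau$, some $x$ has both $s_t(x)>\eta$ and $M_t(x)^2\le d/w$. Therefore $\Psi_t\ge\eta^Bg(\sqrt{d/w})$ for $t<\tau$, and Lemma 6 bounds $\mathbb E\tau$.

Next, $\mathbb P(s_\tau(X^\star)>\eta)\le w$ and $\mathbb P(\overline\Theta>\eta^{-1/32})\le C\eta^{1/32}$. Outside these events, apply (2), and apply (3) with $W=\{s_\tau>\eta\}$. Every point of $W$ is within $\Delta$ of $X^\star$. ∎

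Write $\tau_w$ for this rule with $\eta=w^{64}$. Under Assumption 1,
$$\mathbb E\tau_w\le Cw^{-64B}e^{d/(2w)},\qquad\mathbb P\big(\|\mu_{\tau_w}-X^\star\|>w\Delta+2w^2\big)\le Cw.\tag{4}$$
Also $\mathbb P(\tau_w>\mathbb E\tau_w/w)\le w$. Apply Borel–Cantelli along $w=(1-\gamma)^j$, and then let $\gamma\downarrow0$. This gives
$$\limsup_{\epsilon\to0}\epsilon\log T_\epsilon\le d\Delta/2\quad\text{almost surely.}\tag{5}$$
By (4), $X^\star$ is $\mathcal F_\infty$-measurable. Martingale convergence then gives $\mu_t\to X^\star$ and $V_t\to0$ almost surely.

**Proof of Theorem 3.** For (i), apply Proposition 1 with $w=\delta/2$ and $\eta=(c\epsilon\delta)^{32}$. The Bayes recommendation succeeds at least as often as $\hat x_\tau(\eta)$.

For (iii), take $g(u)=c(1+u)^{-k}$, $w=c\epsilon\delta$ and $\eta=w^{64}$.

For (ii), we use the identity $\mathbb Es_t(X^\star)^p=\mathbb Es_t(A_t)^p$, as in Russo and Van Roy (2014). Its left side is nonincreasing in $t$, so it is at most $C/t$ by Lemma 5. By Jensen's inequality and (2),
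$$\mathbb E\|\mu_t-X^\star\|\le2\mathbb E\|\hat x_t(\eta)-X^\star\|\le C\eta^{1/16}+C\eta^{-p}/t.$$
Take $\eta=(c\epsilon\delta)^{16}$, stop at a deterministic time of order $\eta^{-p}/(\epsilon\delta)$, and use Markov's inequality. ∎

### B.3 Concentration at the farthest corner

From now on Assumption 1 holds. Clipping moves each coordinate toward $\mu_t$, so $M_t(A_t)\le\|Z_t\|$. The next lemma says that when a query lands far out, the function is already known accurately at all less extreme points.

**Lemma 7 (Extreme queries).** *Almost surely, $\limsup_t\|Z_t\|^2/\log t\le2$. Moreover, for all large $t$, all $y\in D$ and all $\gamma\in(0,1)$:*

*(a) if $M_t(y)^2\le(1-\gamma)\|Z_t\|^2$, then $s_t(y)\le C_\gamma e^{-c_\gamma\|Z_t\|^2}$;*

*(b) if $M_t(y)\le\|Z_t\|$, then $s_t(y)\le C\|Z_t\|^{-\alpha}$.*

*Proof.* Let $\bar G_t(u)=\mathbb P_t(\|Z_t\|\ge u)$. Assumption 1 gives $\bar G_t(u)\le C(1+u)^{J+d}e^{-u^2/2}$, so the first claim follows from Borel–Cantelli.

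Given $\mathcal F_t$, the variable $\bar G_t(\|Z_t\|)$ is uniform on $[0,1]$. Hence $\mathbb P(\bar G_t(\|Z_t\|)<\Psi_t)\le\mathbb E\Psi_t$, which is summable by Lemma 6. So for all large $t$ and all $x\in D$,
$$s_t(x)^B\le C(1+\|Z_t\|)^{J+d}\exp\big((M_t(x)^2-\|Z_t\|^2)/2\big).$$
This gives (a).

For (b), we may assume $\|Z_t\|\ge1$. The point $x=\mu_t+(1-1/\|Z_t\|)(y-\mu_t)$ has $M_t(x)\le\|Z_t\|-1$, so the display gives $s_t(x)\le C/\|Z_t\|$. Finally, $\|x-y\|\le\sqrt d/\|Z_t\|$, and (F2) applies. ∎

Coordinate reflections preserve our class of priors and Assumption 1. It therefore suffices to work on the event $z^\star=0$, where
$$\theta:=\min_i(X_i^\star-1/2)>0.$$
The rest of this subsection is pathwise on this event, and constants may depend on the sample point.

Put $U_\rho=[0,\rho)^d$, so that $\pi_t=\Pi_t(U_{1/4})$. For large $t$ we have $2\mu_{t,i}-1\ge\theta$ for every $i$. Then
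$$R_t^2:=\sum_i\frac{\mu_{t,i}^2}{v_{t,i}}=\max_DM_t^2\to\infty,\qquad\pi_t\le16V_t\to0.$$
If $\|A_t\|_\infty\le\kappa\le1/4$, then $\mu_{t,i}-A_{t,i}\ge(1-2\kappa)\mu_{t,i}$ for every $i$. Hence
$$\|Z_t\|\ge(1-2\kappa)R_t.\tag{6}$$

**Lemma 8 (Visits to the corner).** *Fix $\rho\in(0,1/4]$. There are $\kappa_0,c>0$ such that every sufficiently large $t$ with $\kappa:=\|A_t\|_\infty\le\kappa_0$ satisfies $\kappa>0$ and*
$$\max_{D\setminus U_\rho}s_t\le\exp(-c\kappa^{-2\ell-1}).$$

*Proof.* Set $\gamma=\rho\theta/(18d)$ and $\kappa_0=\gamma/8$. We drop the index $t$ from $\mu$, $v$ and $R$.

*Step 1: the uncertain set.* Let $W=\{x\in D:M_t(x)^2>(1-\gamma)R^2\}$. By (6), every point outside $W$ has $M_t^2\le(1-\gamma/2)\|Z_t\|^2$. Lemma 7(a) therefore gives
$$s_t\le\eta:=e^{-cR^2}\quad\text{on }D\setminus W.$$
For $x\in D$,
$$R^2-M_t(x)^2=\sum_i\frac{x_i(2\mu_i-x_i)}{v_i}\ge\theta\sum_i\frac{x_i}{v_i}.$$
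Consequently,
$$x_i\le\gamma R^2v_i/\theta\qquad\text{for all }x\in W\text{ and all }i.\tag{7}$$

*Step 2: the variances are comparable.* Let $v_j$ be the smallest variance. Then $1/4\le R^2v_j\le d$, so (7) gives $x_j<1/4$ on $W$. Thus $X^\star\notin W$ and $v_j\ge\Pi_t(W)/16$.

By (3), for every $i$ and large $t$,
$$v_i\le\int(x_i-X_i^\star)^2\,\Pi_t(dx)\le\Pi_t(W)+2\overline\Theta\eta^{1/16}\le\Pi_t(W)+v_j/2.$$
The last step uses $v_j\ge1/(4R^2)$ and $R\to\infty$. It follows that $v_i\le17v_j$ and $v_j\le2\Pi_t(W)$. Substituting into (7) gives $W\subset U_\rho$. We have shown that
$$\max_{D\setminus U_\rho}s_t\le e^{-cR^2},\qquad R^{-2}\le8\pi_t.\tag{8}$$

*Step 3: the corner mass is small.* Every $x\in D$ is within $2\kappa\sqrt d$ of $y=\mu+(1-2\kappa)(x-\mu)$. By (6), $M_t(y)\le\|Z_t\|$. Lemma 7(b) and (F2) give
$$\bar s:=\max_Ds_t\le C(\kappa+1/R)^\alpha.$$

We claim that $\pi_t\le C_n\bar s^{\,n}$ for every integer $n\ge1$. Let $\Gamma=F^\star-\sup_{U_{1/4}}F>0$. If $\Xi\sqrt{\bar s}>\Gamma/4$, then $\bar s$ is bounded below and the claim is immediate.

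Otherwise, Lemma 2 gives $\max_Dm_t-\sup_{U_{1/4}}m_t\ge\Gamma/2$. Any function maximized in $U_{1/4}$ is then at uniform distance at least $\Gamma/4$ from $m_t$. Lemma 2 under the conditional law, with Markov's inequality, gives
$$\pi_t\le(4/\Gamma)^{2n}\,\bar s^{\,n}\,\mathbb E_t\Xi^{2n}.$$
By (F3), this proves the claim.

Take $n\alpha\ge2\ell+1$. With (8), we obtain $R^{-2}\le C(\kappa^{2\ell+1}+R^{-2\ell-1})$. Since $2\ell+1\ge3$ and $R\to\infty$, the last term can be absorbed. Thus $R^{-2}\le C\kappa^{2\ell+1}$, and (8) finishes the proof. ∎

**Proposition 2 (Only the corner remains).** *For every $\rho\in(0,1/4]$ and $n\ge1$, infinitely many queries lie in $U_\rho$, and*
$$\max_{D\setminus U_\rho}s_t\le\pi_t^n\quad\text{for all large }t.$$
*Theorem 1(a) holds, and $R_t^2=(d+o(1))/\pi_t$.*

*Proof.* Let $\kappa_t$ be the minimum of $1/4$ and the norms $\|A_u\|_\infty$ of the nonzero queries with $u<t$. The cube $(0,\kappa_t)^d$ contains no query before time $t$. Lemma 4 gives
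$$\pi_t\ge\tfrac14\exp(-C\kappa_t^{-2\ell}).$$
Since $\pi_t\to0$, we have $\kappa_t\to0$, and the round attaining $\kappa_t$ tends to infinity with $t$. Apply Lemma 8 at that round and use monotonicity of $s_t$:
$$\max_{D\setminus U_\rho}s_t\le\exp(-c\kappa_t^{-2\ell-1}).$$
Comparing the two displays proves the bound for every $n$.

With $n=32$, inequality (3) gives
$$\int_{D\setminus U_\rho}\|x-X^\star\|\,\Pi_t(dx)=O(\pi_t^2).$$
In particular, $\Pi_t(U_\rho)=\pi_t+O(\pi_t^2)$. As $\rho$ is arbitrary,
$$\int(x-X^\star)\,d\Pi_t=\pi_t\big(-X^\star+o(1)\big),\qquad\int(x_i-X_i^\star)^2\,d\Pi_t=\pi_t\big((X_i^\star)^2+o(1)\big).$$
These give Theorem 1(a), and hence the formula for $R_t$. ∎

**Lemma 9 (No sudden drop).** *We have $\liminf_t\pi_{t+1}/\pi_t\ge1$.*

*Proof.* Put $s=s_t(A_t)$. For large $t$ we have $s\le C\pi_t^{\alpha/2}$. If $A_t\notin U_{1/4}$, this follows from Proposition 2. Otherwise it follows from (6), Lemma 7(b) and $R_t^2\sim d/\pi_t$.

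Given $\mathcal F_t$ and $A_t$, the innovation $\zeta=Y_{t+1}-m_t(A_t)$ is centered Gaussian with variance at most $1+\sigma^2$. Hence $\mathbb P(|\zeta|>s^{-1/2})\le C\mathbb Es^p$, which is summable by Lemma 5. So $|\zeta|\le s^{-1/2}$ for all large $t$.

Now hold $A_t$ and $\zeta$ fixed. Under the time-$t$ posterior, $G=F(A_t)-m_t(A_t)$ has law $\mathcal N(0,s^2)$. The next posterior is obtained by reweighting with
$$\mathcal L=\exp\big((2G\zeta-G^2)/(2\sigma^2)\big).$$
The normalizing constant is at most $\exp(s^2\zeta^2/(2\sigma^4))=1+o(1)$. On $\{|G|\le s^{3/4}\}$, we have $\mathcal L\ge1-o(1)$. The complement of that event has posterior probability at most $2\exp(-s^{-1/2}/2)=o(\pi_t)$. Therefore $\pi_{t+1}\ge(1-o(1))\pi_t$. ∎

### B.4 Screening

Let $K\subset K^+\subset D$ be closed sets with $\operatorname{dist}(K,D\setminus K^+)>0$. Constants in this subsection are deterministic and may depend on these sets, but not on the queries. Put $a=1/(\ell+1)$.

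**Lemma 10 (Screening for arbitrary designs).** *Suppose $s_t\le\eta\le1$ on $K^+$. Then conditioning additionally on $F|_K$ reduces the posterior variance at any $x\in D$ by at most $C\eta^a$.*

*Proof.* We modify the function attaining $s_t(x)$ so that it vanishes on $K$, at almost no cost in norm.

*Step 1: a smoothing operator.* Choose real functions $\chi_e\in C_c^\infty(\mathbb R^d)$, indexed by $e\in\{\pm1\}^d$, such that:

- $\sum_e\chi_e^2\le1$, with equality on $K$;
- $\chi_e=0$ on $D\setminus K^+$;
- $e_i(y_i-1/2)\le1/4$ for every $i$ and every $y\in\operatorname{supp}\chi_e$.

Let $\phi_e$ be a smooth probability density supported in $\{z:0\le e_iz_i\le1\text{ for all }i\}$. For $0<r\le1/4$, define
$$\mathcal T_eu(y)=\int u(y+rz)\phi_e(z)\,dz,\qquad\mathcal S=I+\sum_e\chi_e(\mathcal T_e-I)\chi_e.$$
If $y\in D\cap\operatorname{supp}\chi_e$, this integral involves only points of $D$.

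The operator $\mathcal S$ is a contraction on $L^2$, since Cauchy–Schwarz gives
$$|\langle\mathcal Sf,h\rangle|\le\int\Big(1-\sum_e\chi_e^2\Big)|fh|+\sum_e\|\chi_ef\|_2\|\chi_eh\|_2\le\|f\|_2\|h\|_2.$$

*Step 2: its norm on $\mathcal H$.* Write $\Lambda\chi_e\Lambda^{-1}=\chi_e+\mathcal R_e$ and $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Up to a constant, $\mathcal R_e$ has Fourier kernel $\hat\chi_e(\xi-\xi')(\lambda(\xi)/\lambda(\xi')-1)$. The mean value theorem and Peetre's inequality $\langle\xi\rangle\le\sqrt2\langle\xi'\rangle\langle\xi-\xi'\rangle$ give
$$\Big|\frac{\lambda(\xi)}{\lambda(\xi')}-1\Big|\le\frac{C\langle\xi-\xi'\rangle^{\beta+3}}{\max(\langle\xi\rangle,\langle\xi'\rangle)}.$$
The multiplier of $\mathcal T_e-I$ has modulus at most $Cr\|\xi\|$, and $\hat\chi_e$ decays rapidly. By Young's inequality, $\mathcal R_e$ is bounded on $L^2$, and both $\mathcal R_e(\mathcal T_e-I)$ and $(\mathcal T_e-I)\mathcal R_e$ have norm at most $Cr$.

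Since $\mathcal T_e$ commutes with $\Lambda$,
$$\Lambda\mathcal S\Lambda^{-1}=I+\sum_e(\chi_e+\mathcal R_e)(\mathcal T_e-I)(\chi_e+\mathcal R_e).$$
This differs from $\mathcal S$ by an operator of $L^2$ norm at most $Cr$. Hence $\|\mathcal Su\|_{\mathcal H}\le(1+Cr)\|u\|_{\mathcal H}$.

*Step 3: the modified function.* Take $u$ with $\|u\|_t=1$ and $u(x)=s_t(x)$. By (F2), $|u|\le\eta$ on $K^+$. Therefore $|\chi_eu\mathbf 1_D|\le\eta$ everywhere, and
$$h=\sum_e\chi_e\mathcal T_e(\chi_eu\mathbf 1_D)\quad\text{satisfies}\quad\|h\|_{\mathcal H}\le C\eta r^{-\ell}.$$
On $D$, the function $\tilde u=\mathcal Su-h$ equals $(1-\sum_e\chi_e^2)u$. It vanishes on $K$, satisfies $|\tilde u|\le|u|$ at every query, and has $\tilde u(x)\ge s_t(x)-\eta$. Taking $r=\eta^a/4$ gives
$$\|\tilde u\|_t\le1+Cr+C\eta r^{-\ell}\le1+C\eta^a.$$
By (F2), the standard deviation at $x$ after conditioning on $F|_K$ is at least $s_t(x)-C\eta^a$. ∎

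**Lemma 11 (Queries in $K$ barely move the mean).** *Let $S$ be a stopping time, let $\eta\in(0,1]$, and put*
$$\mathcal E=\{S<\infty,\ \max_{K^+}s_S\le\eta\},\qquad S'=\inf\{t\ge S:A_t\notin K\}.$$
*Then for every $u>0$,*
$$\mathbb P\Big(\mathcal E,\ \sup_{S\le t\le S'}\|\mu_t-\mu_S\|>u\Big)\le C\eta^{a/9}/u.$$

*Proof.* Work on $\mathcal E$, and let $\bar X=\mathbb E[X^\star\mid\mathcal F_S,F|_K]$. For $S\le t\le S'$, the likelihood of the observations after time $S$ depends on $F$ only through $F|_K$. Hence $\mu_t=\mathbb E_t\bar X$ at those times. By Doob's inequality, it suffices to show that $\mathbb E[\|\bar X-\mu_S\|;\mathcal E]\le C\eta^{a/9}$.

Put $G=\mathbb E[F\mid\mathcal F_S,F|_K]-m_S$, and let $X_0$ be the lexicographically first maximizer of $F-G$ on $D$. Given $\mathcal F_S$, the field $F-G$ is independent of $F|_K$, and so is $X_0$. Also $F(X_0)\ge F^\star-2\|G\|_\infty$. Therefore
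$$\mathbb E[\|\bar X-\mu_S\|;\mathcal E]\le2\mathbb E[\|X^\star-X_0\|;\mathcal E]\le2\mathbb E[\omega(2\|G\|_\infty);\mathcal E].$$

Given $\mathcal F_S$, the field $G$ is centered Gaussian. Its increments have variance at most that of the prior increments, and its variance is at most $C\eta^a$ by Lemma 10. So (F1) gives $\mathbb E_S\|G\|_\infty\le C\eta^{a/3}$.

By Lemma 1 and Markov's inequality, the last display is at most $C\sqrt h+C\eta^{a/3}/h$ for every $h>0$. Take $h=\eta^{2a/9}$. ∎

### B.5 Proofs of the main theorems

**Proof of Theorem 1.** Part (a) is in Proposition 2. Fix $\rho\in(0,1/8)$ and put
$$w_j=(1-\rho)^j,\qquad S_j=\inf\{t:\Pi_t(U_{1/4})\le w_j\},\qquad S_j'=\inf\{t\ge S_j:A_t\in U_{2\rho}\}.$$
Apply Lemma 11 with $K=D\setminus U_{2\rho}$, $K^+=D\setminus U_\rho$, $\eta=w_j^{27/a}$ and $u=w_j^2$. The exceptional probabilities are at most $Cw_j$, which is summable.

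*Step 1: the corner mass stays fixed between visits.* Work on the event $z^\star=0$. Since $\pi_t>0$ and $\pi_t\to0$, the times $S_j$ are finite and tend to infinity. By Proposition 2, each $S_j'$ is finite, and the event $\mathcal E$ of Lemma 11 holds for all large $j$. Borel–Cantelli then gives, for all large $j$,
$$\|\mu_t-\mu_{S_j}\|\le w_j^2\qquad(S_j\le t\le S_j').$$
Lemma 9 and $\pi_{S_j-1}>w_j$ give $\pi_{S_j}\sim w_j$. Part (a) gives $\|\mu_t-X^\star\|\sim\Delta\pi_t$. Together these imply
$$\pi_t=(1+o(1))w_j\quad\text{uniformly for }S_j\le t\le S_j'.\tag{9}$$
By the definition of $S_j$, it follows that $\pi_t\ge(1-o(1))w_j$ for all $t\le S_j'$.

*Step 2: the next visit comes late.* At $t=S_j'$, equations (6) and (9) and Proposition 2 give
$$\|Z_t\|^2\ge(1-4\rho)^2(d+o(1))/w_j.$$
Put $c_\rho=(1-\rho)(1-4\rho)^2d/2$. By the first claim of Lemma 7, $\log S_j'\ge c_\rho/w_j$ for all large $j$.

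*Step 3: conclusion.* Given a large $t$, take the least $j$ with $c_\rho/w_j\ge\log t$. Then $t\le S_j'$ and $w_j>(1-\rho)c_\rho/\log t$. Step 1 gives $\liminf_t\pi_t\log t\ge(1-\rho)c_\rho$. Letting $\rho\downarrow0$ along a sequence yields
$$\liminf_{t\to\infty}\pi_t\log t\ge d/2.$$

Since $\mu_t\ne X^\star$ for every $t$, we have $T_\epsilon\to\infty$. By (a),
$$\epsilon\log T_\epsilon\ge(\Delta+o(1))\,\pi_{T_\epsilon}\log T_\epsilon.$$
The last two displays and (5) prove both (b) and (c). ∎

**Proof of Theorem 2.** Let $0<q<Q_\delta$ and $n=\exp(dq/(2\epsilon))$. A correct recommendation at time $\tau$ requires $\tau\ge T_\epsilon$. So every feasible stopping rule satisfies
$$\mathbb P(\tau\ge n)\ge1-\delta-\mathbb P(T_\epsilon<n).$$
By Theorem 1(c), $\limsup_{\epsilon\to0}\mathbb P(T_\epsilon<n)\le\mathbb P(\Delta\le q)<1-\delta$. Hence $N(\epsilon,\delta)\ge cn$ for all small $\epsilon$.

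Now let $q>Q_\delta$. Since $X^\star$ has full support in $D$, the law of $\Delta$ has support $[\sqrt d/2,\sqrt d]$. Therefore $\mathbb P(\Delta<q)>1-\delta$. Use the rule $\tau_w$ with $w=\epsilon/q$. By (4), its success probability is at least
$$\mathbb P(\Delta+2w\le q)-Cw,$$
which exceeds $1-\delta$ for small $\epsilon$. Also by (4), $\log\mathbb E\tau_w\le dq/(2\epsilon)+O(\log(1/\epsilon))$. Letting $q$ tend to $Q_\delta$ from both sides completes the proof. ∎
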